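\documentclass[twoside,11pt]{article}
\usepackage{jmlr2e}
\usepackage{amssymb,amsmath}
\usepackage{algorithm,algorithmic}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\ShortHeadings{A Complexity Dichotomy for Singular Value Regularization}{}

\begin{document}

\title{A Complexity Dichotomy for Singular Value Regularization in Multi-label Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which singular value penalties $\sum_j f(\lambda_j(W))$ can be minimized efficiently together with the squared loss of a multi-label predictor $W$. We assume only that $f$ is nondecreasing and lower semicontinuous, with $f(0)=0$. Apart from convex functions there is exactly one tractable family, unless $\mathrm{P}=\mathrm{NP}$: if $f$ is a minimum of two ridge penalties, a global minimizer has a closed form. For every other $f$, the optimum is NP-hard to approximate within some constant factor. We obtain the corresponding classification for every prescribed range of eigenvalues of the feature covariance, and for penalties on the tail singular values. In particular, the tail sum of the singular values is hard even for features that are arbitrarily close to white, whereas the tail sum of their squares is solvable in closed form for all data. We also give a spectral algorithm that approximates the tail sum objective within a factor $2+\epsilon$.
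\end{abstract}

\section{Introduction}

A multi-label predictor assigns several labels to one example. When the labels are correlated, a good linear predictor $W$ is close to a low-rank matrix, and many learning algorithms therefore penalize its singular values. The standard penalty is the trace norm \citep{yu}. It is convex, but it shrinks the large singular values along with the small ones.

Nonconvex penalties are meant to remove this bias. Guided by local Rademacher complexity, \citet{xu} proposed to penalize only the tail sum of the singular values, also known as the truncated nuclear norm \citep{hu}, and to minimize the objective by repeated thresholding. Capped, logarithmic, Schatten and minimax concave penalties are used in the same way. If the features are exactly white, one thresholding step finds the global minimum for all of them \citep{lu}. For general features, closed forms are known for the rank \citep{izenman,bunea} and for the rank plus a ridge term \citep{mukherjee}. \citet{chendong} obtain one for weighted trace norms by penalizing the fitted values instead of the predictor. This leaves a basic question for the design of such algorithms: which penalties on the predictor can actually be minimized?

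Hardness results for sparse regression \citep{chenge} do not answer it. They transfer to matrices when arbitrary linear measurements can force $W$ to be diagonal. In multi-label learning all labels share the same examples, so this is impossible, and the rank penalty is indeed easy. Nor does the answer follow from the hardness of general quadratic optimization over projections or orthogonal matrices \citep{lai,briet}, since the squared loss is a very special quadratic. The closest result we know is that of \citet{shu}, who shows that this loss is NP-hard to minimize under the constraint $W^TW=I$. That result concerns one constraint and gives no approximation gap.

In this paper, we answer the question for all penalties $\sum_jf(\lambda_j(W))$ and all tail penalties $\sum_{j>\theta}f(\lambda_j(W))$, without assuming that $f$ is concave, smooth or continuous. The answer is read from the scalar thresholding rule of $f$. A rule without jumps gives a convex problem. A rule that jumps between two ridge shrinkage factors, and uses no others, gives an eigenvalue problem. A jump together with any third shrinkage factor gives a hard problem. One consequence concerns the argument of \citet{xu}, which first arrives at $\sum_{j>\theta}\lambda_j^2$ and then relaxes it to the tail sum. The first quantity leads to a learning problem with a closed-form solution, and the relaxation makes that problem NP-hard.

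\section{Thresholding Rules and Two-ridge Penalties}

The rows of $X\in\mathbb{R}^{n\times d}$ are the examples, and the rows of $Y\in\mathbb{R}^{n\times L}$ are their label vectors. The singular values of $W\in\mathbb{R}^{d\times L}$, padded with zeros, are $\lambda_1(W)\ge\dots\ge\lambda_L(W)$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and trace norms, $|\cdot|$ for the Euclidean norm, and $[U,V]=UV-VU$. Projections are orthogonal, and $\infty\cdot0=0$.

\begin{definition}
A penalty is a nondecreasing lower semicontinuous function $f:[0,\infty)\to[0,\infty]$ with $f(0)=0$. A two-ridge penalty is one of the form
\[
r(s)=\min\{\mu_0s^2,\ \mu_1s^2+\beta\},\qquad 0\le\mu_1<\mu_0\le\infty,\quad 0<\beta<\infty .
\]
\end{definition}
The case $\mu_0=\infty$ is the rank plus a ridge term. The learning problem is
\begin{equation}\label{eq:prob}
\min_W\ \|Y-XW\|_F^2+\sum_{j>\theta}f(\lambda_j(W)).
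\end{equation}
For $a>0$ and $b\ge0$, its scalar version has value and solution set
\[
m_f(a,b)=\min_{s\ge0}\{as^2-2bs+f(s)\},\qquad \cS_f(a,b)=\arg\min_{s\ge0}\{as^2-2bs+f(s)\}.
\]
We call $\cS_f$ the thresholding rule, and usually omit the subscript. The following properties are elementary.
\begin{itemize}
\item[(S1)] $\cS(a,b)$ is a nonempty compact subset of $[0,b/a]$. As $(a,b)$ varies, limits of minimizers are minimizers.
\item[(S2)] If $b<b'$, then $\max\cS(a,b)\le\min\cS(a,b')$.
\item[(S3)] The function $-m(a,\cdot)/2$ is convex and vanishes at $0$. Its left and right derivatives are $\min\cS(a,b)$ and $\max\cS(a,b)$.
\item[(S4)] If $a'<a$, then $m(a',b)=\min_{t\ge0}\{m(a,b+(a-a')t)+(a-a')t^2\}$. Also, $f(s)=\sup_a\{m(a,as)+as^2\}$.
\end{itemize}
For a two-ridge penalty,
\begin{equation}\label{eq:mr}
m_r(a,b)=\min\Big\{-\frac{b^2}{a+\mu_0},\ \beta-\frac{b^2}{a+\mu_1}\Big\},
\end{equation}
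so the rule jumps once, from $b/(a+\mu_0)$ to $b/(a+\mu_1)$.

Put $F(W)=\sum_jf(\lambda_j(W))$. With $A=X^TX$, $B=X^TY$ and $\theta=0$, the objective is, up to a constant,
\[
J_{A,B}(W)=\ip{W}{AW}-2\ip{B}{W}+F(W).
\]
The surrogate function of \citet{ddd} connects it to the scalar problem.

\begin{lemma}\label{lem:sur}
Let $0\prec A\preceq aI$ and $E=aI-A$. Then $\min J_{A,B}$ depends on $f$ only through $m(a,\cdot)$. Every minimizer $W$ has a common ordered SVD with $\widehat B=B+EW$, and
\[
\lambda_j(W)\in\cS(a,\lambda_j(\widehat B)),\qquad \|W\|\le\|A^{-1}\|\,\|B\|.
\]
\end{lemma}

\begin{proof}
For all $V$ and $W$,
\[
J_{A,B}(V)+\ip{V-W}{E(V-W)}=a\|V\|_F^2-2\ip{B+EW}{V}+F(V)+\ip{W}{EW}.
\]
Von Neumann's inequality states that $\ip{U}{V}\le\sum_j\lambda_j(U)\lambda_j(V)$, with equality exactly when $U$ and $V$ have a common ordered SVD \citep{ls}. Hence the minimum over $V$ is $\ip{W}{EW}+\sum_jm(a,\lambda_j(B+EW))$. Minimizing over $W$ gives the first claim. If $W$ minimizes $J_{A,B}$, then $V=W$ attains the minimum over $V$, which gives the second. Finally, (S1) yields $a\|W\|\le\|B\|+\|E\|\|W\|$.
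\end{proof}

\section{Computational Complexity for Multi-label Learning}

In this section, we classify Problem (\ref{eq:prob}). We call a family of instances \emph{hard} if, for some constant $\epsilon>0$, approximating the optimal value within a factor $1+\epsilon$ is NP-hard. This is required even for rational $X$, binary $Y$, and $n,d=O(L)$.

\begin{theorem}\label{thm:main}
Fix a penalty $f$ and $0\le a_-<a_+\le\infty$. Consider Problem (\ref{eq:prob}) with $\theta=0$, on the instances for which all eigenvalues of $X^TX$ lie in the window $(a_-,a_+)$.
\begin{itemize}
\item[(i)] If $a_-s^2+f(s)$ is convex, the problem is convex.
\item[(ii)] If some two-ridge penalty $r$ satisfies $m_f(a,\cdot)=m_r(a,\cdot)$ for all $a<a_+$, then two ridge regressions and one eigendecomposition give a global minimizer.
\item[(iii)] In every other case, the problem is hard.
\end{itemize}
In particular, for unrestricted $X$ the problem is hard unless $f$ is convex or two-ridge.
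\end{theorem}

\begin{theorem}\label{thm:tail}
Fix a penalty $f$, and let $\theta$ be part of the input. If $f(s)=\min\{\mu s^2,\beta\}$ for some $\mu,\beta\in[0,\infty]$, Problem (\ref{eq:prob}) has a closed-form solution. Otherwise it is hard. The tail sum, $f(s)=Cs$ with $C>0$, is hard on every window.
\end{theorem}

Part (i) is immediate. Indeed, $\|Y-XW\|_F^2-a_-\|W\|_F^2$ is convex, and so is the sum of a convex nondecreasing function of the singular values \citep{lewis}. The closed forms are derived in Section \ref{sec:alg}. For hardness, we first locate one of two patterns in the thresholding rule. We then use each pattern to encode a hard problem about projections.

\subsection{Two Patterns in the Thresholding Rule}

\begin{lemma}\label{lem:pat}
If neither (i) nor (ii) applies, some $a\in(a_-,a_+)$ has one of the following properties.
\begin{itemize}
\item[(P1)] Some $\cS(a,b)$ contains at least three points.
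\item[(P2)] There are $b,b'>0$ with $b\ne b'$, points $s_0<s_1$ with $\cS(a,b)=\{s_0,s_1\}$, and a positive $s_2\in\cS(a,b')$, such that $s_2/b'\notin\{s_0/b,\,s_1/b\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that no $a$ in the window has either property. Let $a_*\le\infty$ be the infimum of those $a\ge0$ for which $as^2+f(s)$ is convex. Convexity passes to limits, so $a_*>a_-$. Put $a_1=\min\{a_*,a_+\}$ and fix $a\in(a_-,a_1)$.

If every $\cS(a,b)$ were a single point, that point would increase continuously with $b$, from $0$ towards $\sup\{s:f(s)<\infty\}$. Then $as^2+f(s)$ would have a supporting line at every interior point of its domain, and would be convex. Hence $\cS(a,b)=\{s_0,s_1\}$ with $s_0<s_1$ for some $b>0$. Choose $b$ with $s_0=0$ if possible, and put $t_k=s_k/b$.

Since (P2) fails, every positive element of any $\cS(a,b')$ equals $t_0b'$ or $t_1b'$. Suppose that $0\in\cS(a,b')$ for some $b'>0$. At the largest such $b'$, a limit from the right supplies a positive minimizer as well, so $t_0=0$ by our choice of $b$. Thus $\cS(a,b')\subseteq\{t_0b',t_1b'\}$ in all cases.

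If $t_1b'\in\cS(a,b')$ with $b'>0$, then (S2) gives $\cS(a,b'')=\{t_1b''\}$ whenever $b''>b'$ and $t_0b''<t_1b'$. By iteration, this holds for all $b''>b'$. The rule is therefore $t_0b'$ for $b'<b$ and $t_1b'$ for $b'>b$. By (S3) and Eq. (\ref{eq:mr}), $m_f(a,\cdot)=m_r(a,\cdot)$ for the two-ridge penalty with $\mu_k=1/t_k-a$ and $\beta=(t_1-t_0)b^2$.

By (S4), this equality extends to all smaller $a$. Since Eq. (\ref{eq:mr}) at a single $a$ determines $r$, the same $r$ works for all $a<a_1$. As (ii) fails, $a_1=a_*<a_+$. By continuity, $m_f(a_*,\cdot)=m_r(a_*,\cdot)$, so some $\cS_f(a_*,b)$ contains two points. But $a_*s^2+f(s)$ is convex, so this set is an interval. This is (P1), a contradiction.
\end{proof}

\subsection{A Hard Problem on Projections}

Let $N=6q$ and $D=\diag(1,\dots,6)\otimes I_q$. For a symmetric $N\times N$ matrix $\Sigma$, define
\[
\val(\Sigma)=\min_P\ \{\tr(\Sigma P)-\tr(PDPD)\},
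\]
where $P$ ranges over projections of all ranks. From now on, implied constants never depend on $N$ or $\Sigma$, and matrix remainders are measured in operator norm.

We use two known results. First, for some $\gamma_0>0$, it is NP-hard to approximate the maximum cut of a $3$-regular graph on $k$ vertices within $\gamma_0k$ \citep{bk}. Second, Selberg's theorem gives a uniform spectral gap for $SL_2(\mathbb{F}_p)$, $p$ prime, with generators $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ \citep[Section 4.4]{lub}. Thus, in any orthogonal representation, a vector that both generators move by at most $e$ is within $O(e)$ of its group average. We apply this to conjugation of matrices, as is done for quantum expanders \citep{harrow}.

\begin{proposition}\label{prop:core}
There is $\gamma>0$ such that it is NP-hard to approximate $\val(\Sigma)$ within $\gamma N$, for rational $\Sigma$ with $\|\Sigma\|\le37$.
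\end{proposition}

\begin{proof}
A \emph{reflection} will mean a symmetric orthogonal matrix.

\emph{Step 1: forcing a reflection to be diagonal.} Take a $3$-regular graph with $k$ vertices and maximum cut $\mathrm{MC}$. Let $2^t$ be the least power of two with $2^t\ge k$, choose a prime $2^t<p<2^{t+1}$, and put $q=k(p+1)$. On $\mathbb{R}^k\otimes\mathbb{R}^{p+1}$, let $\Delta$ be the adjacency matrix tensored with $I$, and let $U_0=I$. Let $U_1,U_2$ be $I_k$ tensored with the permutations $x\mapsto x+1$ and $x\mapsto-1/x$ of the projective line over $\mathbb{F}_p$. Let $U_3$ be diagonal, with diagonal $(c_1,\dots,c_k)$, where the $c_i\in\{\pm1\}^{p+1}$ are distinct rows of a Hadamard matrix of order $2^t$, padded with ones. Then $|c_i-c_j|^2\ge p+1$ for $i\ne j$.

Suppose that a reflection $R$ has $\|[R,U_l]\|_F\le e$ for all $l$. The action on the projective line is doubly transitive. So the average of $R$ under conjugation is $Z\otimes(I-\Pi)+Z'\otimes\Pi$, where $\Pi$ projects onto the constants and $\|Z\|,\|Z'\|\le1$. By the spectral gap, $\|R-Z\otimes I\|_F=O(e+\sqrt k)$. Moreover,
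\[
(p+1)\sum_{i\ne j}Z_{ij}^2\le\|[Z\otimes I,U_3]\|_F^2=O(e^2+k).
\]
Hence, with $z\in[-1,1]^k$ the diagonal of $Z$,
\begin{equation}\label{eq:diag}
\|R-\diag(z)\otimes I\|_F=O(e+\sqrt k).
\end{equation}
By convexity in $z$,
\begin{equation}\label{eq:cut}
\|[\diag(z)\otimes I,\Delta]\|_F^2=2(p+1)\sum_{\text{edges }ij}(z_i-z_j)^2\le8(p+1)\mathrm{MC},
\end{equation}
with equality for the sign vector of a maximum cut.

\emph{Step 2: one commutator.} Let $\Gamma$ be the symmetric $6\times6$ block matrix whose nonzero upper blocks are $\Gamma_{12}=\Delta$, $\Gamma_{1,3+l}=\tau I$ and $\Gamma_{2,3+l}=\tau U_l$, for $0\le l\le3$. For a block diagonal reflection $R=\diag(R_1,\dots,R_6)$, the parallelogram law gives
\begin{gather*}
\tfrac12\|[R,\Gamma]\|_F^2=\|R_1\Delta-\Delta R_2\|_F^2+32\tau^2q-\tau^2e^2,\\
e^2=\sum_{l=0}^3\big(\|R_1+R_{3+l}\|_F^2+\|R_2U_l+U_lR_{3+l}\|_F^2\big).
\end{gather*}
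We have $\|R_2U_l-U_lR_1\|_F\le2e$, so $\|R_2-R_1\|_F\le2e$ and $\|[R_1,U_l]\|_F\le4e$. By Eqs. (\ref{eq:diag}) and (\ref{eq:cut}), the first term is at most $8(p+1)\mathrm{MC}+O(\sqrt q\,(e+\sqrt k))$. Conversely, $R_1=R_2=-R_{3+l}=\diag(z)\otimes I$ has $e=0$ for any sign vector $z$. Therefore
\[
\max_R\tfrac12\|[R,\Gamma]\|_F^2=32\tau^2q+8(p+1)\mathrm{MC}+O\big(q/\tau^2+q/\sqrt p\big).
\]
Fix a large integer $\tau$. We may assume that $k$ is large. Then $\|\Gamma\|=O(1)$, and this maximum is NP-hard to approximate within a small constant multiple of $N$.

\emph{Step 3: removing the block constraint.} Put $\Gamma'_{ij}=|i-j|\Gamma_{ij}$ and $\Sigma=D^2-\epsilon\Gamma'/2$. For the reflection $S=2P-I$,
\begin{equation}\label{eq:S}
8\{\tr(\Sigma P)-\tr(PDPD)\}=\|[S,D]\|_F^2-2\epsilon\ip{\Gamma'}{S}.
\end{equation}
For a block diagonal reflection $R$, let $\Gamma^-=(\Gamma-R\Gamma R)/2$. Then $\|\Gamma^-\|_F=\|[R,\Gamma]\|_F/2$.

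Given $R$, the matrix $Z$ with zero diagonal blocks and $Z_{ij}=\epsilon\Gamma^-_{ij}/|i-j|$ anticommutes with $R$. So $S=(R+Z)(I+Z^2)^{-1/2}=R+Z+O(\epsilon^2)$ is a reflection. It gives Eq. (\ref{eq:S}) the value $-\epsilon^2\|\Gamma^-\|_F^2+O(\epsilon^3N)$.

Conversely, split any reflection as $S=S_d+S_o$, its block diagonal and off-diagonal parts. Let $R=\operatorname{sign}(S_d)$, with $\operatorname{sign}0=1$. Then $\|R-S_d\|_*\le\tr(I-S_d^2)=\|S_o\|_F^2$. From $S^2=I$ we get $S_dS_o+S_oS_d=-(S_o^2)_o$. Since $\|S_o\|\le2$, it follows that $\|S_o+RS_oR\|_*\le6\|S_o\|_F^2$. Writing $x=\|[S,D]\|_F\ge\|S_o\|_F$, we obtain
\[
\ip{\Gamma'}{S}=\sum_{i\ne j}|i-j|\ip{\Gamma^-_{ij}}{S_{ij}}+O(x^2)\le\|\Gamma^-\|_F\,x+O(x^2).
\]
Minimizing over $x$ shows that Eq. (\ref{eq:S}) is at least $-\epsilon^2\|\Gamma^-\|_F^2-O(\epsilon^3N)$. Thus
\[
32\val(\Sigma)=-\epsilon^2\max_R\|[R,\Gamma]\|_F^2+O(\epsilon^3N),
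\]
and a small rational constant $\epsilon$ completes the proof.
\end{proof}

\begin{definition}
The penalty $f$ encodes projections at $a$ if, for every $\eta>0$, there is $\kappa>0$ with the following property. For all $N=6q$ and $\|\Sigma\|\le37$, there are $A,B,c$ with $\|A-aI\|\le\eta$, $\|B\|=O(1)$ and
\begin{equation}\label{eq:enc}
|\min J_{A,B}-c-\kappa\val(\Sigma)|\le\kappa\eta N .
\end{equation}
Here $A$ and $B$ consist of a fixed number of blocks, each a fixed linear combination of $\Sigma$ and real powers of $D$, and $c$ is a fixed linear combination of $N$ and $\tr\Sigma$.
\end{definition}

\subsection{Three Simultaneous Minimizers}

\begin{proposition}\label{prop:p1}
Under (P1), $f$ encodes projections at $a$.
\end{proposition}

\begin{proof}
Let $s_0$ and $s_1$ be the least and greatest elements of $\cS(a,b)$, and let $s_2$ be a third. Put $u=(s_2-s_0)/(s_1-s_0)$ and $v=1-u$. Let $\mathcal{T}$ be the set of symmetric $2N\times2N$ matrices with spectrum in $\cS(a,b)$. For $T\in\mathcal{T}$, put
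\[
Z=\frac{T-s_2I}{s_1-s_0},\qquad \Pi=(Z+uI)(vI-Z)\succeq0 .
\]
Using $N\times N$ blocks and $\Lambda=\Sigma-2uD^2$, define
\[
\Psi(T)=\frac{\tr(D^{-1}\Pi_{11})}{uv}+\xi\tr\big((Z^2)_{22}\big)-2\epsilon\ip{Z_{12}}{D^{1/2}}+\epsilon^2\tr(\Lambda Z_{11}).
\]
For a projection $P$, put $Z_P=P-uI$ and $\psi(P)=\tr(\Lambda Z_P)-\tr(Z_PDZ_PD)$. Then $\psi(P)$ equals $\tr(\Sigma P)-\tr(PDPD)$ plus a constant. We claim that
\begin{equation}\label{eq:psi}
\min_{\mathcal{T}}\Psi=\epsilon^2\min_P\psi(P)+O(\xi\epsilon^2N)+O_\xi(\epsilon^3N).
\end{equation}

For the upper bound, take $Z=e^{\Omega}\diag(Z_P,0)e^{-\Omega}$, where $\Omega=\left(\begin{smallmatrix}0&\Phi\\-\Phi^T&0\end{smallmatrix}\right)$ and $\Phi=-\epsilon DZ_PD^{1/2}$. Substitute $\Pi_{11}=uv\,\Phi\Phi^T+O(\epsilon^3)$ and $Z_{12}=-Z_P\Phi+O(\epsilon^2)$.

At a minimizer we therefore have $\Psi\le O(\epsilon^2N)$. Since $\tr((Z^2)_{22})=\|Z_{12}\|_F^2+\|Z_{22}\|_F^2$, each of $\tr\Pi_{11}$, $\|Z_{12}\|_F^2$ and $\|Z_{22}\|_F^2$ is $O_\xi(\epsilon^2N)$. Round each eigenvalue of $Z_{11}$ to the nearer of $-u$ and $v$. This produces a projection $P$ with
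\[
\|Z_{11}-Z_P\|_F^2\le\tr\big((Z_{11}+uI)(vI-Z_{11})\big)=\tr\Pi_{11}+\|Z_{12}\|_F^2=O_\xi(\epsilon^2N).
\]
Now $\Pi_{12}=((v-u)I-Z_{11})Z_{12}-Z_{12}Z_{22}$, $Z_P((v-u)I-Z_P)=-uvI$, and $\|\Pi_{22}-uvI\|_F=O_\xi(\epsilon\sqrt N)$. For the block row $V=(D^{-1/2},\ \epsilon D^{1/2}Z_PD^{1/2})$, these give
\[
0\le\frac{\tr(V\Pi V^T)}{uv}=\frac{\tr(D^{-1}\Pi_{11})}{uv}-2\epsilon\ip{Z_{12}}{D^{1/2}}+\epsilon^2\tr(Z_PDZ_PD)+O_\xi(\epsilon^3N).
\]
Hence $\Psi\ge\epsilon^2\psi(P)-O_\xi(\epsilon^3N)$, which proves Eq. (\ref{eq:psi}).

The function $\Psi$ has the form $\tr(A'T^2)-2\tr(B'T)+c'$, with $A'$ and $B'$ symmetric and bounded. Extend it to all square $W$ as $\ip{W}{A'W}-2\ip{B'}{W}+c'$, and put $J=J_{aI,bI}+\delta\Psi$. We have
\[
J_{aI,bI}(W)-2Nm(a,b)=\sum_j\big(a\lambda_j^2-2b\lambda_j+f(\lambda_j)-m(a,b)\big)+2b\big(\|W\|_*-\tr W\big).
\]
All terms on the right are nonnegative and vanish on $\mathcal{T}$. A minimizer $W$ of $J$ is bounded by Lemma \ref{lem:sur}, so there they total $O(\delta N)$. The SVD gives
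\[
\|W-(W^TW)^{1/2}\|_F^2\le2\|W\|\,(\|W\|_*-\tr W).
\]
By lower semicontinuity, each summand is bounded away from zero when $\lambda_j$ lies outside a fixed neighborhood of $\cS(a,b)$. So $W$ is within Frobenius distance $o(1)\sqrt N$ of $\mathcal{T}$ as $\delta\to0$, uniformly in $N$. Thus
\[
\min J=2Nm(a,b)+\delta\big(\min_{\mathcal{T}}\Psi+o(1)N\big).
\]
Choosing $\xi$, $\epsilon$ and $\delta$ small, in this order, gives Eq. (\ref{eq:enc}) with $\kappa=\delta\epsilon^2$.
\end{proof}

\subsection{A Jump and a Third Shrinkage Factor}

Assume (P2). Put $\mu_2=b'/s_2-a\ge0$ and $\mathbf{e}=(1,1)^T/\sqrt2$. We will place one group of labels at the jump, where each direction of label space can choose between two equally good predictors. These choices form the projection $P$. A second group of labels, placed at $s_2$, makes the choices interact. The first group needs two features per label.

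\begin{lemma}\label{lem:two}
There are a $2\times2$ matrix $G\succeq aI$ and a vector $g$, arbitrarily close to $aI$ and $b\mathbf{e}$, such that
\[
\chi(w)=w^TGw-2g^Tw+f(|w|)
\]
has distinct minimizers $w_0,w_1$ with the following properties. No other minimizer lies on the line through them. We have $(G+\mu_1I)w_1=g$ for some $\mu_1\ne\mu_2$. A unit vector $z\perp w_1-w_0$ satisfies $z^T(G+\mu_2I)^{-1}w_1\ne0$.
\end{lemma}

\begin{proof}
Take $G=\diag(a,a+\delta')$ and $g=t\mathbf{e}$, with $t\in[b-\tau,b+\tau]$. Let $\bar s=(s_0+s_1)/2$. For $\delta'=0$, the minimizers are the vectors $s\mathbf{e}$ with $s\in\cS(a,t)$. By (S2), none has norm $\bar s$, those at $t=b-\tau$ have smaller norm, and those at $t=b+\tau$ have larger norm. Limits of minimizers are minimizers, so this remains true for small $\delta'>0$. The sets of $t$ that admit a minimizer of norm below $\bar s$, and above $\bar s$, are closed, nonempty, and cover the interval. They therefore meet, which gives $w_0$ and $w_1$. As $\tau,\delta'\to0$, we have $w_k\to s_k\mathbf{e}$.

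A nonzero minimizer is stationary on its sphere, so it equals $w(\mu)=(G+\mu I)^{-1}g$. Here $\mu\ge0$, because shrinking $w$ does not increase $f(|w|)$. Put $w(\infty)=0$, and write $w_k=w(\mu_k)$. Then $\mu_k\to b/s_k-a$, so we may assume that $\mu_0,\mu_1,\mu_2$ are distinct.

Both coordinates of $w_1$ are nonzero, so $w_1$ is not an eigenvector of $G$. Hence the vectors $(G+\mu I)^{-1}w_1$, read as $w_1$ for $\mu=\infty$, are pairwise nonparallel. For $\mu\neq\mu_1$, the difference $w(\mu)-w_1$ is a nonzero multiple of this vector. The first and third properties follow.
\end{proof}

Split $W\in\mathbb{R}^{3N\times2N}$ into blocks, with $W_{11}$ of size $2N\times N$ and $W_{22}$ of size $N\times N$. Subscripts $d$ and $o$ again denote block diagonal and off-diagonal parts. For $\Theta\in\mathbb{R}^{2N\times N}$ and $\Phi\in\mathbb{R}^{N\times N}$, put
\[
\Xi=\begin{pmatrix}\Theta\\ \Phi\end{pmatrix},\qquad
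\Omega=\begin{pmatrix}0&\Theta\\-\Theta^T&0\end{pmatrix},\qquad
\Omega'=\begin{pmatrix}0&\Phi\\-\Phi^T&0\end{pmatrix}.
\]
The next lemma lets us expand only along rotations. These leave $F$ unchanged, so $f$ is never differentiated.

\begin{lemma}\label{lem:block}
There is $\delta_0>0$, depending only on $a,b,b'$, with the following property. Suppose that $\|A-aI\|\le\delta_0$, $\|B-\diag(b\mathbf{e}\otimes I,b'I)\|\le\delta_0$ and $\|A_o\|,\|B_o\|\le\epsilon$. Then every minimizer of $J_{A,B}$ has the form $e^{\Omega}\overline We^{-\Omega'}$, with $\overline W$ block diagonal, $\|\overline W\|=O(1)$ and $\|\Xi\|=O(\epsilon)$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:sur} with $a+\delta_0$ in place of $a$. Then $\|E\|\le2\delta_0$ and $\|W\|=O(1)$. So $\widehat B$ and $\widehat B_d$ are both within $O(\delta_0)$ of $\diag(b\mathbf{e}\otimes I,b'I)$. Their singular values near $b'$ are separated from the others and from zero. For $\widehat B_d$, the corresponding left and right singular subspaces are the second coordinate blocks.

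By the $\sin\Theta$ theorem, applied to the two Gram matrices, the corresponding subspaces of $\widehat B$ make angles $O(\|\widehat B_o\|)$ with these blocks. They are therefore the images of the blocks under direct rotations $e^\Omega$ and $e^{\Omega'}$ with $\|\Xi\|=O(\|\widehat B_o\|)$ \citep{dk}. Since $W$ and $\widehat B$ share an SVD, $\overline W=e^{-\Omega}We^{\Omega'}$ is block diagonal. In particular, $\|W_o\|=O(\|\widehat B_o\|)$. Finally,
\[
\|\widehat B_o\|=\|B_o+E_oW_d+E_dW_o\|\le O(\epsilon)+O(\delta_0)\|\widehat B_o\|,
\]
so $\|\widehat B_o\|=O(\epsilon)$ when $\delta_0$ is small.
\end{proof}

\begin{proposition}\label{prop:p2}
Under (P2), $f$ encodes projections at $a$.
\end{proposition}

\begin{proof}
\emph{Step 1: the objective.} Fix a small $\delta>0$, and take $G,g$ from Lemma \ref{lem:two} within $\delta$ of $aI,b\mathbf{e}$. Let $z'=(w_1-w_0)/|w_1-w_0|^2$. Define three $N\times2N$ matrices, each affine in $W$:
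\begin{gather*}
\pi=(z'^T\otimes I)\,(W_{11}-w_0\otimes I,\ W_{12}),\qquad
\zeta=(z^T\otimes I)\,(W_{11}-w_0\otimes I,\ W_{12}),\\
\omega=(W_{21},\ W_{22}-s_2I).
\end{gather*}
Let $J_0$ be $J_{A,B}$ with $A=\diag(G\otimes I,aI)$ and $B=\diag(g\otimes I,b'I)$. With $K=7I-D$, and a bounded symmetric $\Lambda$ to be chosen later, put
\begin{align*}
J_1&=J_0+\delta\|\omega\|_F^2+\ip{\zeta}{(\delta I+\xi K)\zeta},\\
J&=J_1-2\epsilon\ip{\pi}{D^{1/2}\omega}+\epsilon^2\ip{\pi}{(\Lambda,0)}.
\end{align*}
We will choose $\xi$ small after $\delta$, and then $\epsilon$. Up to a constant, $J$ has the form $J_{A,B}$, with $\|A-aI\|=O(\delta)$ and off-diagonal parts $O(\epsilon)$. Lemma \ref{lem:block} applies to it.

\emph{Step 2: block diagonal predictors.} For a projection $P$, put $Q=I-P$ and
\[
V_P=w_0\otimes Q+w_1\otimes P,\qquad W_P=\diag(V_P,s_2I).
\]
At $W_P$ we have $\pi=(P,0)$ and $\zeta=\omega=0$. Since $V_P^TV_P=|w_0|^2Q+|w_1|^2P$, the value $J_1(W_P)$ is $J_*=N(\min\chi+m(a,b'))$ for every $P$.

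Let $\overline W$ be block diagonal and bounded, and let $v_i$ be the right singular vectors of $\overline W_{11}$. Write $\overline W_{11}v_i=u_i\otimes v_i+r_i$, with $r_i\perp\mathbb{R}^2\otimes v_i$. Using the monotonicity of $f$ and $\tr\overline W_{22}\le\|\overline W_{22}\|_*$, we get
\begin{equation}\label{eq:well}
J_1(\overline W)-J_*\ge\sum_i\Big(\chi(u_i)-\min\chi+\delta\big(z^T(u_i-w_0)\big)^2+a|r_i|^2\Big)+\delta\|\overline W_{22}-s_2I\|_F^2 .
\end{equation}
Each summand is nonnegative and lower semicontinuous. By Lemma \ref{lem:two}, it vanishes only if $r_i=0$ and $u_i\in\{w_0,w_1\}$. Let $P$ project onto the span of those $v_i$ for which $u_i$ is nearer to $w_1$. If $J_1(\overline W)-J_*=O(\epsilon^2N)$, it follows that $\|\overline W-W_P\|_F=o(1)\sqrt N$ as $\epsilon\to0$, uniformly in $N$.

\emph{Step 3: expansion.} For $\|\Xi\|=O(\epsilon)$, we have $e^\Omega\overline We^{-\Omega'}=\overline W+W^{(1)}+W^{(2)}+O(\epsilon^3)$, where
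\[
W^{(1)}=\Omega\overline W-\overline W\Omega',\qquad W^{(2)}=\tfrac12\Omega^2\overline W-\Omega\overline W\Omega'+\tfrac12\overline W\Omega'^2 .
\]
The matrix $W^{(1)}$ is off-diagonal, while the gradient of the quadratic part of $J_1$ at $\overline W$ is block diagonal. Also, $\ip{\pi}{D^{1/2}\omega}$ vanishes at $\overline W$. So there are no first-order terms, and
\[
J(e^\Omega\overline We^{-\Omega'})=J_1(\overline W)+\mathcal{Q}(\overline W,\Xi)+O(\epsilon^3N),
\]
where $\mathcal{Q}$ is a fixed sum of traces of products, homogeneous of degree two in $(\Xi,\epsilon)$. Thus $\mathcal{Q}=O(\epsilon^2N)$, and $\mathcal{Q}$ is $O(\epsilon^2\sqrt N)$-Lipschitz in $\overline W$ for the Frobenius norm.

Apply this to a minimizer of $J$, as represented in Lemma \ref{lem:block}. Comparison with any $W_P$ gives $J_1(\overline W)-J_*=O(\epsilon^2N)$. By Step 2,
\begin{equation}\label{eq:red}
\min J\ge J_*+\inf_{P,\Xi}\mathcal{Q}(W_P,\Xi)-o(\epsilon^2)N .
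\end{equation}
We will see that for each $P$ the infimum is attained with $\|\Xi\|=O(\epsilon)$. The expansion then gives the matching upper bound.

\emph{Step 4: the quadratic form.} At $\overline W=W_P$,
\begin{align*}
W^{(1)}_{12}&=s_2\Theta-V_P\Phi, & W^{(2)}_{11}&=s_2\Theta\Phi^T-\tfrac12(\Theta\Theta^TV_P+V_P\Phi\Phi^T),\\
(W^{(1)}_{21})^T&=s_2\Phi-V_P^T\Theta, & W^{(2)}_{22}&=\Theta^TV_P\Phi-\tfrac12s_2(\Theta^T\Theta+\Phi^T\Phi).
\end{align*}
The gradient of the quadratic part of $J_0$ at this point is
\[
2\diag\big((Gw_0-g)\otimes Q+(Gw_1-g)\otimes P,\ -\mu_2s_2I\big).
\]
So $J_0$ contributes $\ip{\Xi}{(H_0^\circ\otimes Q+H_1^\circ\otimes P)\Xi}$ to $\mathcal{Q}$, where the symmetric $3\times3$ matrices $H_k^\circ$ are those of the case $N=1$. For $(\vartheta,\varphi)\in\mathbb{R}^2\times\mathbb{R}$, put $x=s_2\vartheta-\varphi w_1$ and $x'=s_2\varphi-w_1^T\vartheta$. Substituting $g=(G+\mu_1I)w_1$ shows that the quadratic form of $H_1^\circ$ is
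\begin{equation}\label{eq:H}
x^T(G+\mu_2I)x+(a+\mu_1)x'^2+(\mu_1-\mu_2)(|w_1|^2-s_2^2)\varphi^2 .
\end{equation}

Both $H_k^\circ$ are positive semidefinite. Indeed, by Lemma \ref{lem:block} with $N=1$ and $\epsilon=0$, the minimizers of $J_0$ are block diagonal. Hence $\diag(w_k,s_2)$ is a global minimizer, and $H_k^\circ$ is the second-order term of $J_0$ along its rotations.

Define vectors in $\mathbb{R}^3$ by $y=(s_2z,-z^Tw_0)$ and $c_k=(-w_k,s_2)$, and put $H_k=H_k^\circ+\delta(yy^T+c_kc_k^T)$. Since $z^Tw_0=z^Tw_1$, we have $(z^T\otimes I)W_{12}^{(1)}=(y^T\otimes I)\Xi$. Adding the remaining terms of $J$ gives
\begin{gather*}
\mathcal{Q}(W_P,\Xi)=\ip{\Xi}{H_P\Xi}-2\epsilon\ip{c_1\otimes PD^{1/2}}{\Xi}+\epsilon^2\tr(\Lambda P),\\
H_P=H_0\otimes Q+H_1\otimes P+\xi\,yy^T\otimes K .
\end{gather*}
The vectors $y$ and $c_k$ lie in the range of $H_k$. So the range of $H_P$ does not depend on $\xi\ge0$, and it contains the columns of $c_1\otimes PD^{1/2}$. On this range, $H_P$ is bounded below uniformly in $N$ and $P$. The minimum is thus attained at $\Xi=\epsilon H_P^+(c_1\otimes PD^{1/2})=O(\epsilon)$, where $+$ denotes the pseudoinverse. Put $\rho_0=c_1^TH_1^+c_1$ and $\rho=y^TH_1^+c_1$. Expanding $H_P^+$ in $\xi$,
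\[
\epsilon^{-2}\min_\Xi\mathcal{Q}(W_P,\Xi)=\tr(\Lambda P)-\rho_0\tr(PD)+\xi\rho^2\tr(PKPD)+O(\xi^2N).
\]
Choose $\Lambda=\rho_0D+\xi\rho^2(\Sigma-7D)$. With Eq. (\ref{eq:red}) and its converse, we obtain
\begin{equation}\label{eq:final}
\min J=J_*+\epsilon^2\xi\rho^2\val(\Sigma)+O(\epsilon^2\xi^2N)+o(\epsilon^2)N .
\end{equation}

\emph{Step 5: $\rho\ne0$.} Let $(\vartheta,\varphi)=H_1^+c_1$, so that $\rho=z^Tx$. This point is stationary for the sum of Eq. (\ref{eq:H}) and $\delta(z^Tx)^2+\delta x'^2-2x'$. Suppose that $\rho=0$, and put $\sigma=(a+\delta+\mu_1)x'-1$. Stationarity in $\vartheta$ gives $s_2(G+\mu_2I)x=\sigma w_1$. By Lemma \ref{lem:two}, $z^Tx=0$ forces $\sigma=0$ and $x=0$. Since $\mu_1\ne\mu_2$, stationarity in $\varphi$ then gives $(|w_1|^2-s_2^2)\varphi=0$. The identity $w_1^Tx+s_2x'=(s_2^2-|w_1|^2)\varphi$ now yields $x'=0$. Hence $\sigma=-1$, a contradiction.

The number $\rho$ does not depend on $\xi$ or $\epsilon$. So Eq. (\ref{eq:final}) gives Eq. (\ref{eq:enc}) with $\kappa=\epsilon^2\xi\rho^2$.
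\end{proof}

\subsection{Binary Labels and Tail Penalties}

\begin{proof}\textbf{of Theorem \ref{thm:main}(iii).}
By Lemma \ref{lem:pat} and Propositions \ref{prop:p1} and \ref{prop:p2}, $f$ encodes projections at some $a$ in the window. Fix $\eta<\min\{\gamma,a\}/4$ such that $[a-\eta,a+\eta]$ lies in the window. Choose a constant integer $t$ with $\|B\|^2/t\le a/2$. Let $X$ be the stack of $t$ copies of $B^T/t$ and one copy of $(A-BB^T/t)^{1/2}$. Let $Y$ be the stack of $t$ copies of $I_L$ and a zero block. Then $Y$ is binary, $X^TX=A$ and $X^TY=B$.

The optimum of Problem (\ref{eq:prob}) is $\min J_{A,B}+tL$. It lies in $[0,tL]$, and $L=2N$. By Eq. (\ref{eq:enc}), a $(1+\epsilon)$-approximation, for a small enough constant $\epsilon$, determines $\val(\Sigma)$ within $\gamma N/2$.

It remains to make the reduction rational. Minimizers have Frobenius norm $O(\sqrt N)$, so perturbing $X$ by a small $\epsilon'$ in operator norm changes the optimum by $O(\epsilon'N)$. We therefore need $X$, $c/N$ and $\kappa$ only to a fixed accuracy. They involve finitely many real constants, which depend only on $f$ and the window. Rational approximations of these constants are built into the reduction, and the square root is replaced by a fixed polynomial. Proposition \ref{prop:core} completes the proof. The statement for unrestricted $X$ is the case of the window $(0,\infty)$, where condition (ii) means $f=r$ by (S4).
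\end{proof}

\begin{proof}\textbf{of hardness in Theorem \ref{thm:tail}.}
For an integer $\beta\ge1$, put $f_\beta=\min\{f,\beta\}$. Then
\[
\sum_jf_\beta(\lambda_j(W))=\min_{0\le\theta\le L}\Big\{\beta\theta+\sum_{j>\theta}f(\lambda_j(W))\Big\}.
\]
So $L+1$ calls to an approximation algorithm for the tail problem approximate the untruncated problem for $f_\beta$ within the same factor. By Theorem \ref{thm:main}, we are done unless every $f_\beta$ is convex or two-ridge. In that case $f_\beta$, being bounded, is either zero or $\min\{\mu s^2,\sup f_\beta\}$. Here $\mu=\lim_{s\downarrow0}f(s)/s^2$ does not depend on $\beta$. Letting $\beta\to\infty$ shows that $f$ has the excepted form.

Now let $f(s)=Cs$, and fix a window containing $a$. The concave kink of $f_\beta$ rules out (i). If $\beta>C^2/a$, the thresholding rule of $f_\beta$ is $(b-C/2)/a$ for $C/2<b<C$, which rules out (ii).
\end{proof}

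\section{Algorithm}\label{sec:alg}

In this section, we solve the exceptional cases exactly and the tail sum approximately. For $\mu\in[0,\infty]$, define the ridge predictor and its excess cost matrix by
\[
\widehat W_\mu=(X^TX+\mu I)^+X^TY,\qquad \widehat W_\infty=0,\qquad M_\mu=Y^TX(\widehat W_0-\widehat W_\mu).
\]
For every $v\in\mathbb{R}^L$,
\begin{equation}\label{eq:ridge}
\min_w\{|Yv-Xw|^2+\mu|w|^2\}=|(Y-X\widehat W_0)v|^2+v^TM_\mu v,
\end{equation}
and the minimum is attained at $w=\widehat W_\mu v$. In particular, $M_0=0$, and $M_\mu$ increases with $\mu$ in the semidefinite order. Let $\ell_0=\|Y-X\widehat W_0\|_F^2$.

We call $f$ a \emph{ridge envelope} if $f(s)=\inf_{(\mu,h)\in\mathcal{R}}(\mu s^2+h)$ for some $\mathcal{R}\subseteq[0,\infty]\times[0,\infty)$. This covers all concave penalties and all two-ridge penalties. It is the half-quadratic representation of \citet{geman}, which also underlies reweighted least squares for matrices \citep{mohan}.

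\begin{lemma}\label{lem:basis}
For a ridge envelope, the optimum of Problem (\ref{eq:prob}) is
\[
\mathrm{OPT}=\ell_0+\inf\sum_{j>\theta}\big(v_j^TM_{\mu_j}v_j+h_j\big),
\]
where the infimum is over orthonormal bases $(v_j)$ and pairs $(\mu_j,h_j)\in\mathcal{R}$. For any such choice, with $\mu_j=0$ for $j\le\theta$, the predictor $\sum_j\widehat W_{\mu_j}v_jv_j^T$ has at most the corresponding value.
\end{lemma}

\begin{proof}
Let $V=(v_{\theta+1},\dots,v_L)$. Interlacing gives $\lambda_{\theta+i}(W)\le\lambda_i(WV)$. The function $f(\sqrt{\cdot})$ is concave, and the diagonal of $V^TW^TWV$ is a doubly stochastic average of its eigenvalues. Hence
\[
\sum_{j>\theta}f(\lambda_j(W))\le\sum_{j>\theta}f(|Wv_j|),
\]
with equality when the $v_j$ are the right singular vectors of $W$. Now write $\|Y-XW\|_F^2=\sum_j|Yv_j-XWv_j|^2$, and minimize over each $Wv_j$ using Eq. (\ref{eq:ridge}).
\end{proof}

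\begin{theorem}\label{thm:closed}
For a two-ridge penalty $r$ and $\theta=0$, a global minimizer is
\[
\widehat W_{\mu_1}P+\widehat W_{\mu_0}(I-P),
\]
where $P$ projects onto the eigenvectors of $M_{\mu_0}-M_{\mu_1}$ with eigenvalue above $\beta$. The same predictor is optimal for $f$ in case (ii) of Theorem \ref{thm:main}.

For $f(s)=\min\{\mu s^2,\beta\}$ and any $\theta$, a global minimizer is $\widehat W_0P+\widehat W_\mu(I-P)$, where $P$ projects onto the top $\theta$ eigenvectors of $M_\mu$ and all others with eigenvalue above $\beta$.
\end{theorem}

\begin{proof}
In Lemma \ref{lem:basis}, let $P$ project onto the $v_j$ that use the smaller ridge parameter. For $r$, the sum to be minimized is $\tr M_{\mu_0}-\tr\big(P(M_{\mu_0}-M_{\mu_1}-\beta I)\big)$. For the tail penalty it is $\tr((I-P)M_\mu)+\beta(\operatorname{rank}P-\theta)$, subject to $\operatorname{rank}P\ge\theta$. The stated projections minimize these expressions.

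In case (ii), choose $a$ with $\|X\|^2\le a<a_+$. By Lemma \ref{lem:sur}, $f$ and $r$ have the same optimal value, and every singular value of a minimizer for $r$ lies in some $\cS_r(a,b)$. This set has at most two points, so (S3) shows that it is contained in $\cS_f(a,b)$. Hence $f=r$ at these singular values, and the predictor is optimal for $f$.
\end{proof}

This completes the proofs of Theorems \ref{thm:main} and \ref{thm:tail}. The case $\mu_0=\infty$ is the estimator of \citet{mukherjee}. The passage from $r$ to $f$ is an instance of the principle that quadratic envelopes preserve global minima \citep{carlsson}.

\subsection{Optimization of the Tail Sum}

The difficulty in Lemma \ref{lem:basis} is that the basis and the ridge parameters must be chosen together. Algorithm \ref{alg} chooses each parameter from eigenvalues alone, and this loses at most a factor of two.

\begin{algorithm}[tb]
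\caption{Multi-label learning by successive ridge regressions}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $X$, $Y$, $\theta$, $\mathcal{R}$, $\epsilon$
\FOR{$j=L,L-1,\dots,\theta+1$}
\STATE Choose $(\mu_j,h_j)\in\mathcal{R}$ minimizing $\lambda_j(M_\mu)+h$ within a factor $1+\epsilon$
\STATE Choose a unit vector $v_j\perp v_{j+1},\dots,v_L$ minimizing $v^TM_{\mu_j}v$
\ENDFOR
\RETURN $\widehat W_0+\sum_{j>\theta}(\widehat W_{\mu_j}-\widehat W_0)v_jv_j^T$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
For every ridge envelope and all $X$, $Y$ and $\theta$, the output of Algorithm \ref{alg} has objective value at most $\ell_0+2(1+\epsilon)(\mathrm{OPT}-\ell_0)$.
\end{theorem}

\begin{proof}
The vector $v_j$ is chosen from a $j$-dimensional subspace, so $v_j^TM_{\mu_j}v_j\le\lambda_j(M_{\mu_j})$ by the Courant--Fischer theorem. By Lemma \ref{lem:basis}, the output has value at most $\ell_0+\sum_{j>\theta}(\lambda_j(M_{\mu_j})+h_j)$.

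Take any competing basis $(u_j)$ and pairs $(\nu_j,k_j)\in\mathcal{R}$, ordered so that $\nu_{\theta+1}\le\dots\le\nu_L$. Put $\nu_\theta=0$. Let $P_l$ project onto the span of $u_l,\dots,u_L$, and define
\[
E=\sum_{l>\theta}P_l(M_{\nu_l}-M_{\nu_{l-1}})P_l\succeq0 .
\]
Telescoping gives $\tr E=\sum_{j>\theta}u_j^TM_{\nu_j}u_j$. It also gives $x^TM_{\nu_j}x\le x^TEx$ on the range of $P_j$, which has codimension $j-1$. Hence $\lambda_{j-1+i}(M_{\nu_j})\le\lambda_i(E)$.

Set $j=\theta+i$. At each of the indices $\theta+2i-1$ and $\theta+2i$, the pair $(\nu_{\theta+i},k_{\theta+i})$ is then available to the algorithm at cost at most $\lambda_i(E)+k_{\theta+i}$. These costs total at most $2(\tr E+\sum_{j>\theta}k_j)$. Taking the infimum over competitors completes the proof.
\end{proof}

For the tail sum, $\mathcal{R}=\{(\mu,C^2/(4\mu)):0<\mu\le\infty\}$. A value $\mu<C^2/(4\|Y\|^2)$ is worse than $\mu=\infty$. For $\mu\ge\|X\|^2/\epsilon$ we have $M_\infty\preceq(1+\epsilon)M_\mu$. Between these limits, rounding $\mu$ down to a geometric grid of ratio $1+\epsilon$ raises the cost by at most that factor. So the algorithm runs in polynomial time.

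\section{Evaluations over Different Norms}

Table \ref{tab} applies Theorems \ref{thm:main} and \ref{thm:tail} to familiar penalties. Each entry follows by checking the convexity of $a_-s^2+f(s)$ and the values of $s/b$ taken by the thresholding rule.

\begin{table}[htb]
\caption{Complexity of Problem (\ref{eq:prob}) when the eigenvalues of $X^TX$ lie in $(a_-,a_+)$.}\label{tab}
\begin{center}\small
\begin{tabular}{llll}
\hline
Penalty & $f(s)$ & $\theta$ & Complexity\\
\hline\hline
Trace norm & $Cs$ & $0$ & convex\\
Tail sum & $Cs$ & input & hard on every window\\
Squared tail & $Cs^2$ & input & closed form\\
Capped ridge & $\min\{Cs^2,\beta\}$ & input & closed form\\
Schatten, $0<p<1$ & $Cs^p$ & $0$ & hard on every window\\
Logarithmic & $C\log(1+s)$ & $0$ & convex if $a_-\ge C/2$, otherwise hard\\
Minimax concave & $C-C(1-s)_+^2$ & $0$ & convex if $a_-\ge C$,\\
 & & & closed form if $a_+\le C$, otherwise hard\\
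\hline
\end{tabular}
\end{center}
\end{table}

For the tail sum, one thresholding step is exact at condition number $1$, but the problem is hard under any larger bound on the condition number. The minimax concave penalty \citep{zhang} is easy when the spectrum lies on either side of $C$, and hard as soon as the window contains $C$. The capped ridge penalty has a closed form here, although it is NP-hard when applied to the coordinates of a vector \citep{alexeev}.

\section{Conclusion}

We have classified the separable singular value penalties that can be minimized with the squared multi-label loss. Unless $\mathrm{P}=\mathrm{NP}$, the two-ridge penalties are the only nonconvex ones that can be minimized on all data. Among tail penalties, only the squared tail, its capped versions and their limits are tractable. The tail sum admits a $(2+\epsilon)$-approximation but no polynomial-time approximation scheme. The hardness constants are small and depend on the penalty and the window. The best approximation ratio, and the classification for other losses, remain open.

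\end{document}
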